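\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{example}{\bf Example}[section]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Convergence of the EM algorithm for Fredholm equations of the first kind without integrability conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The EM algorithm for a Fredholm equation of the first kind is known to minimize a Kullback--Leibler divergence under an integrability condition. We determine what happens with no such condition. Whenever the algorithm is defined, its fitted densities converge to the reverse information projection of the data outside a set of iterations of density zero, and their averages converge without exception. The whole sequence converges if the logarithm of the ratio of the optimal fit to the initial fit has a finite mean. Both statements are sharp: under any non-integrable tail bound on this logarithm, convergence can fail for a uniquely solvable equation, and the proportion of exceptional iterations can tend to zero arbitrarily slowly. The positive results come from finite-step bounds involving a R\'enyi divergence. These bounds also characterize the rate of convergence for a class of kernels and give a consistent estimator of a mixing distribution.
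\end{abstract}

\section{Introduction}

Let $f$ be a probability density on a space $\XX$, and let $k(\cdot,\theta)$ be a probability density on $\XX$ for each $\theta\in\Theta$. The {\em Fredholm equation of the first kind} asks for a density $p$ satisfying
\begin{equation}\label{fred}
f(x)=\int_\Theta k(x,\theta)\,p(\theta)\,\dd\theta .
\end{equation}
Deconvolution, emission tomography and the recovery of mixing distributions all take this form; see \cite{Vardi}. Write $f_p$ for the right side of \eqref{fred}, and $f_P$ for the mixture over a probability measure $P$. The EM algorithm for \eqref{fred}, which goes back to \cite{Richardson} and \cite{Lucy}, starts from a density $p_0>0$ and sets
\begin{equation}\label{em}
p_{m+1}(\theta)=p_m(\theta)\int_\XX\frac{k(x,\theta)\,f(x)}{f_m(x)}\,\dd x,\qquad f_m=f_{p_m}.
\end{equation}
Our question is whether $f_m$ approaches the best available fit to $f$, with no assumption that \eqref{fred} has a solution.

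Let $D$ denote the Kullback--Leibler divergence. Using the alternating minimization theory of \cite{CT}, \citet[Theorem~3.1]{CMW} prove that $D(f,f_m)$ decreases to $\inf_PD(f,f_P)$. They assume that the infimum is approached by densities $p_s^*$ for which the joint densities on $\XX\times\Theta$ satisfy
\begin{equation}\label{cmw}
D\big(f\,k\,p_s^*/f_{p_s^*},\;k\,p_m\big)<\infty\quad\text{for some }m.
\end{equation}
Solvable equations with kernels bounded away from zero are treated by \cite{MS} and \cite{REI}, and finite $\XX$ by \cite{PV}. If there is a minimizer $p^*$ with $D(p^*,p_0)<\infty$, then the optimality gap is $O(1/m)$; see \cite{AKL} and, in finite dimensions, \cite{Zhao1}. Bounds that use approximate minimizers are given by \cite{Chizat} for Bregman gradient methods, and by \cite{GM} for a continuous-time version of \eqref{em} with finitely many observations.

As far as we know, the hypotheses of all existing convergence results for \eqref{em} make the optimality gap finite at some step. This is a restriction on the tails of $f$ relative to the kernel and the starting point, and the algorithm itself does not need it. Nor is it needed to define the best fit. The {\em reverse information projection} $f^*$ of \cite{Li} was extended to infinite divergences by \cite{LGH}, who approximate it by a greedy algorithm, and \cite{LRR} showed that it always exists. It is therefore natural to ask whether \eqref{em} always finds $f^*$.

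We show that it does, apart from a set of iterations of density zero, and that this exception cannot be removed. Section~2 derives the inequality on which the analysis rests. Section~3 contains the convergence theorem, with error bounds valid for every $k$, $f$ and $p_0$; the theorem of \cite{CMW} is a consequence. Section~4 proves a converse to one of these bounds. Section~5 constructs equations with exceptional iterations and identifies exactly which tail bounds on $\log(f^*/f_0)$ rule them out. Section~6 applies the method to a consistency question raised by \cite{CMW}, and Section~7 concludes.

\section{The algorithm}

Throughout, $\dd x$ and $\dd\theta$ are arbitrary $\sigma$-finite measures, $k$ is jointly measurable, $q$ denotes a probability density on $\Theta$, and $0\cdot\infty=0$. Let $F$ be the distribution with density $f$, and let $\E$ denote expectation over $X\sim F$. We require only that $p_0>0$ a.e.\ and $f_0>0$ $F$-a.e. The latter is needed for the first step of \eqref{em} to make sense, and it holds for one positive $p_0$ if and only if it holds for all.

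For a function $h\ge0$ on $\XX$, put $Gh(\theta)=\E\{k(X,\theta)/h(X)\}$. With $g_m=Gf_m$, the update is $p_{m+1}=p_mg_m$. Suppose that $p_m$ is a density and $f_m>0$ $F$-a.e. Then $p_{m+1}$ is the $F$-average of the posterior densities $p_m(\theta\mid x)=k(x,\theta)p_m(\theta)/f_m(x)$, so it is a density. Also $f_{m+1}(x)/f_m(x)=\int g_m(\theta)\,p_m(\theta\mid x)\,\dd\theta$, and Jensen's inequality for $t\mapsto1/t$ gives
\begin{equation}\label{ascent}
\E\,\frac{f_m}{f_{m+1}}\le\int\frac{p_{m+1}}{g_m}\,\dd\theta\le1 .
\end{equation}
In particular $f_{m+1}>0$ $F$-a.e., so every step is defined. Inequality \eqref{ascent} is a form of the usual EM ascent property.

For $m\ge1$ define the averages
\[
\bar p_m=\frac1m\sum_{j=0}^{m-1}p_j,\qquad \bar f_m=f_{\bar p_m},\qquad \tilde f_m=(f_0f_1\cdots f_{m-1})^{1/m},
\]
so that $\tilde f_m\le\bar f_m$. Let
\[
R_m(q)=(m-1)\log\int (q/p_0)^{m/(m-1)}\,p_0\,\dd\theta
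\]
be the R\'enyi divergence of order $m/(m-1)$, with $R_1(q)=\log\operatorname{ess\,sup}(q/p_0)$. It is non-negative, and $R_m(q)\le\log C$ if $q\le Cp_0$.

Our starting point is the log-convexity of $G$. Log-convexity of the multiplier was combined with averaging by \cite{Zhao2} in a finite-dimensional setting. We use it without integrating any logarithm, so no integrability condition arises.

\begin{lemma}\label{lem:key}
For every $m\ge1$ we have $G\tilde f_m\le(p_m/p_0)^{1/m}$ a.e. Consequently, for every density $q$,
\begin{equation}\label{key}
\E\,(f_q/\tilde f_m)\le\exp\{R_m(q)/m\}.
\end{equation}
\end{lemma}

\begin{proof}
If $\E\,k(X,\theta)=0$, then $G\tilde f_m(\theta)=0$. Otherwise every $g_j(\theta)$ is positive, and H\"older's inequality with $m$ equal exponents gives
\[
G\tilde f_m(\theta)=\E\prod_{j<m}\Big\{\frac{k(X,\theta)}{f_j(X)}\Big\}^{1/m}\le\prod_{j<m}g_j(\theta)^{1/m}=\Big\{\frac{p_m(\theta)}{p_0(\theta)}\Big\}^{1/m}.
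\]
By Tonelli's theorem, $\E(f_q/\tilde f_m)\le\int(q/p_0)(p_m/p_0)^{1/m}p_0\,\dd\theta$. Now apply H\"older's inequality with exponents $m/(m-1)$ and $m$, and use $\int p_m\,\dd\theta=1$.
\end{proof}

The next lemma describes the target of the algorithm. The existence of $f^*$ is known from \cite{LRR}. We use their combination of a Koml\'os argument with Fatou's lemma, but apply it directly to the EM iterates.

\begin{lemma}\label{lem:ripr}
Up to $F$-null sets, there is exactly one function $f^*$ with $0<f^*<\infty$ such that
\begin{enumerate}
\item[(i)] $\E(f_q/f^*)\le1$ for every density $q$;
\item[(ii)] $f_{q_n}\to f^*$ $F$-a.e.\ for some sequence of densities $q_n$.
\end{enumerate}
The sequence in (ii) can be chosen so that each $q_n/p_0$ is bounded.
\end{lemma}

\begin{proof}
The theorem of \cite{Komlos} states that a sequence bounded in $L_1(F)$ has a subsequence whose Ces\`aro means converge $F$-a.e.\ to an integrable limit. Applied to $\bar f_m/f$, it gives $m_1<m_2<\cdots$ such that the mixtures $h_n=n^{-1}\sum_{i\le n}\bar f_{m_i}$ converge $F$-a.e.\ to a finite function $f^*$. This is (ii).

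The sum $\sum_{m\ge1}m^{-2}p_m$ is integrable and hence finite a.e., so $\limsup_m(p_m/p_0)^{1/m}\le1$ a.e. By convexity of $t\mapsto1/t$ and Lemma~\ref{lem:key},
\[
Gh_n\le \frac1n\sum_{i\le n}(p_{m_i}/p_0)^{1/m_i}\quad\text{a.e.}
\]
Fatou's lemma now yields
\begin{equation}\label{kkt}
Gf^*\le1\quad\text{a.e.}
\end{equation}
Integrating against $q$ gives (i), and the case $q=p_0$ shows that $f^*>0$ $F$-a.e.

If $f'$ also satisfies (i) and (ii), Fatou's lemma gives $\E(f'/f^*+f^*/f')\le2$, so $f'=f^*$ $F$-a.e. Finally, densities with $q/p_0$ bounded are $L_1$-dense among all densities, and $\E(|f_q-f_{q'}|/f)\le\|q-q'\|_1$. Their mixtures therefore approximate $f^*$ in $F$-probability, and $F$-a.e.\ along a subsequence.
\end{proof}

By uniqueness, $f^*$ does not depend on $p_0$. If \eqref{fred} has a solution, or if $f$ is an $L_1$-limit of mixtures $f_q$, then $f^*=f$.

\section{Convergence properties}

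Put $u_q=f_q/f^*$, so that $\E\,u_q\le1$. We measure the error of a density $q$ by
\[
\rho(q)=1-\E\sqrt{u_q}\in[0,1]\qquad\text{and}\qquad\Delta(q)=-\E\log u_q\in[0,\infty],
\]
and write $u_m$, $\rho_m$, $\Delta_m$ when $q=p_m$. The Cauchy--Schwarz inequality and the bound $-\log t\ge2(1-\sqrt t)$ give
\begin{equation}\label{compare}
\tfrac14\big(\E|u_q-1|\big)^2\le\E(1-\sqrt{u_q})^2\le2\rho(q)\le\Delta(q).
\end{equation}
Thus $\rho_m\to0$ implies $f_m/f^*\to1$ in $L_1(F)$. If $f^*=f$, then $\rho(q)$ is the squared Hellinger distance $H(f,f_q)=1-\int\sqrt{ff_q}\,\dd x$, and $\rho_m\to0$ is equivalent to $\|f_m-f\|_1\to0$.

Fatou's lemma gives $\E(f^*/f)\le1$, so both terms on the right of
\begin{equation}\label{split}
D(f,f_q)=\E\log(f/f^*)+\Delta(q)
\end{equation}
lie in $[0,\infty]$. Hence $\Delta$ plays the role of the optimality gap. Like the description gain of \cite{LGH}, it can be finite even when $D(f,f_q)=\infty$ for every $q$.

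A set $J$ of non-negative integers has {\em density zero} if $|J\cap[0,m]|/m\to0$.

\begin{theorem}\label{thm:main}
Let $k$, $f$ and $p_0>0$ be arbitrary, subject only to $f_0>0$ $F$-a.e. For every $m\ge1$ and every density $q$,
\begin{align}
\frac1m\sum_{j<m}\rho_j&\le2\rho(q)+\frac{R_m(q)}{2m},\label{rhobound}\\
\Delta_{m-1}\le\frac1m\sum_{j<m}\Delta_j&\le\Delta(q)+\frac{R_m(q)}{m}.\label{deltabound}
\end{align}
Moreover, the following statements hold.
\begin{enumerate}
\item[(a)] Always, $\rho(\bar p_m)\to0$, and there is a set $J$ of density zero such that $\rho_m\to0$ as $m\to\infty$ outside $J$.
\item[(b)] If $\Delta_s<\infty$ for some $s\ge0$, then $\Delta_m$ decreases to $0$, and $\rho_m\to0$ along the whole sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tilde u=\tilde f_m/f^*$, so that \eqref{key} reads $\E(u_q/\tilde u)\le e^{R_m(q)/m}$. Apply H\"older's inequality with exponents $4,4,2$ to the factorization
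\[
\sqrt{u_q}=(u_q/\tilde u)^{1/4}\cdot u_q^{1/4}\cdot\tilde u^{1/4}.
\]
This gives $1-\rho(q)\le e^{R_m(q)/(4m)}(\E\sqrt{\tilde u})^{1/2}$. By the inequality of arithmetic and geometric means,
\[
1-\frac1m\sum_{j<m}\rho_j\ge\E\sqrt{\tilde u}\ge\{1-\rho(q)\}^2e^{-R_m(q)/(2m)}\ge1-2\rho(q)-\frac{R_m(q)}{2m},
\]
which is \eqref{rhobound}.

By \eqref{ascent}, $\log(f_{j+1}/f_j)$ has an integrable negative part and a non-negative mean. Hence $\Delta_j=\Delta_{j+1}+\E\log(f_{j+1}/f_j)\ge\Delta_{j+1}$, which gives the first inequality in \eqref{deltabound}. For the second we may assume $\Delta(q)<\infty$, so that $\log u_q$ is integrable. Jensen's inequality then gives
\[
\frac1m\sum_{j<m}\Delta_j-\Delta(q)=\E\log(u_q/\tilde u)\le R_m(q)/m .
\]

To prove (a), take $q_n$ from Lemma~\ref{lem:ripr} with $q_n/p_0$ bounded. Then $R_m(q_n)$ is bounded in $m$ for each $n$, and $\rho(q_n)\to0$ by Fatou's lemma. So \eqref{rhobound} shows that $m^{-1}\sum_{j<m}\rho_j\to0$. Since $\rho$ is convex, $\rho(\bar p_m)\to0$. The other assertion follows from the lemma of \cite{KvN}: a bounded non-negative sequence whose Ces\`aro means tend to zero tends to zero outside a set of density zero.

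To prove (b), suppose first that $s=0$. For $t\in(0,1)$ let $q_{n,t}=(1-t)q_n+tp_0$. The functions $-\log u_{q_{n,t}}$ are bounded above by the integrable function $-\log(tu_0)$, and their $F$-a.e.\ limit is at most $-\log(1-t)$. By Fatou's lemma, $\limsup_n\Delta(q_{n,t})\le-\log(1-t)$. Use $q=q_{n,t}$ in \eqref{deltabound} and let $m\to\infty$, then $n\to\infty$, then $t\to0$. This gives $\Delta_m\to0$, and $\rho_m\to0$ follows from \eqref{compare}.

If $s\ge1$, then $p_s$ vanishes, up to a null set, exactly on $\Theta_0=\{\theta:\E\,k(X,\theta)=0\}$. If $\Theta_0$ is null, restart the algorithm at $p_s$. Otherwise restart it at $(p_s+w)/2$, where $w$ is a density that is positive exactly on $\Theta_0$. This starting point is positive, its mixture equals $f_s/2$ $F$-a.e., and its next iterate is $p_{s+1}$. In either case the argument for $s=0$ applies.
\end{proof}

In terms of the divergence itself, part (b) has the following consequence.

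\begin{corollary}\label{cor:D}
If $D(f,f_s)<\infty$ for some $s$, then $D(f,f_m)$ decreases to $\inf_qD(f,f_q)$. This limit equals $\inf_PD(f,f_P)$ if $\Theta$ is a metric space whose non-empty open sets have positive measure and each $k(x,\cdot)$ is lower semicontinuous.
\end{corollary}

\begin{proof}
By \eqref{split} and Theorem~\ref{thm:main}(b), $D(f,f_m)$ decreases to $\E\log(f/f^*)$, which is a lower bound for every $D(f,f_q)$. Under the additional assumptions, $Gf^*$ is lower semicontinuous by Fatou's lemma, so \eqref{kkt} holds everywhere. Then $\E(f_P/f^*)\le1$ for every $P$, and the same lower bound applies to $D(f,f_P)$.
\end{proof}

Taking $x$-marginals in \eqref{cmw} gives $D(f,f_m)<\infty$, so Corollary~\ref{cor:D} contains the theorem of \cite{CMW}. The first assertion of the corollary could also be reached from \cite{CT} by a truncation argument. The main new content of Theorem~\ref{thm:main} lies in the two bounds and in the cases where every $D(f,f_m)$ is infinite.

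When $q$ is an exact minimizer, the bounds of \cite{AKL} and \cite{Zhao1} use the smaller quantity $D(q,p_0)$ in place of $R_m(q)$. For general $q$, however, the order $m/(m-1)$ in the second inequality of \eqref{deltabound} cannot be lowered. Let $k$ be the identity on two points, $f=(1,0)$ and $p_0=(e^{-L},1-e^{-L})$. Then $p_1=f$ and $m^{-1}\sum_{j<m}\Delta_j=L/m$. Given $1<\alpha<m/(m-1)$, let $q$ put mass $e^{-L(\alpha-1)/\alpha}$ on the first point. Its R\'enyi divergence of order $\alpha$ from $p_0$ is at most $(\log2)/(\alpha-1)$, while $\Delta(q)=L(\alpha-1)/\alpha$. Since $(\alpha-1)/\alpha<1/m$, the inequality with order $\alpha$ fails for large $L$.

\begin{example}
Let $k(\cdot,\theta)$ be the $N(\theta,1)$ density, $\Theta=[0,1]$, $p_0$ uniform and $f$ Cauchy. Then $D(f,f_P)=\infty$ for every $P$, so convergence of $D(f,f_m)$ carries no information. The function $\log k(x,\cdot)$ is Lipschitz with constant $c=1+|x|$. If $q$ is the histogram of a density $p$ on $m$ equal bins, then $q\le m$ and
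\[
f_q(x)\ge f_p(x)\int_0^1e^{-ct/m}\,\dd t\ge\frac{f_p(x)}{1+c/m}.
\]
The case $m=1$ gives $f^*(x)\le(2+|x|)f_0(x)$, so $\Delta_0<\infty$. Taking $p=p_j$ and letting $j\to\infty$, we obtain from Theorem~\ref{thm:main} that
\[
\Delta_{m-1}\le\E\log\Big(1+\frac{1+|X|}{m}\Big)+\frac{\log m}{m}=O\Big(\frac{\log m}{m}\Big).
\]
\end{example}

\section{Rate of convergence}

Define
\[
\bar\Delta_m=\frac1m\sum_{j<m}\Delta_j\qquad\text{and}\qquad v_m=\inf_q\Big\{\Delta(q)+\frac{R_m(q)}m\Big\}.
\]
The number $v_m$ is the value of a penalized problem that does not involve the iterates, and \eqref{deltabound} says that $\bar\Delta_m\le v_m$. Under a moment condition on the likelihood ratios of the kernel, this inequality has a converse for each individual problem.

\begin{theorem}\label{thm:rate}
Suppose that $k(x,\theta)\le M(x)\,k(x,\theta')$ for all $x,\theta,\theta'$, where $M\ge1$. Let $0\le\gamma<1$, and suppose that $B=\|M^2\|_{L_{1/\gamma}(F)}$ is finite, with $1/0=\infty$. Then
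\[
\bar\Delta_m\le v_m\le11B^2\,\bar\Delta_m^{\,1-\gamma},\qquad m\ge2 .
\]
\end{theorem}

\begin{proof}
We bound $v_m$ by taking $q=p_m$. The ratio of any two mixtures lies in $[1/M,M]$ $F$-a.e., and by Lemma~\ref{lem:ripr}(ii) so does each $u_j$. Hence $\Delta_j\le\E\log M\le B$, which implies $\Delta_j\le B\Delta_j^{1-\gamma}$. Also $g_j\le\E M\le\sqrt B$.

Let $\psi(y)=e^y-1-y$ and $y_j=\log u_j$. Since $\E\,u_j\le1$, we have $\E\,\psi(y_j)\le\Delta_j$. For $|y|\le\log M$,
\[
y^2/(2M)\le\psi(y)\le\min\{M,\;My^2/2\}.
\]
Fix $j<m$ and put $Y=\psi(y_m)+\psi(y_j)$, so that $\E\,Y\le2\Delta_j$. The last display applies to $y_m$, $y_j$ and $y_m-y_j$, and gives
\[
\psi(y_m-y_j)\le2M^2\min(1,Y)\le2M^2Y^{1-\gamma}.
\]
By H\"older's inequality, $\E\,\psi(y_m-y_j)\le4B\Delta_j^{1-\gamma}$. Using $\log g_j\le g_j-1$, we get
\[
\int p_m\log g_j\,\dd\theta\le\E(f_m/f_j)-1=\E\,\psi(y_m-y_j)+\Delta_j-\Delta_m\le5B\Delta_j^{1-\gamma}.
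\]
Summing over $j<m$ and using concavity yields $D(p_m,p_0)\le5Bm\bar\Delta_m^{1-\gamma}$.

It remains to pass from $D$ to $R_m$. Let $s=1/(m-1)$ and
\[
\xi(z)=\{z^{1+s}-1-(1+s)(z-1)\}/s .
\]
Then $\xi(1)=\xi'(1)=0$, and $\xi''(z)=(1+s)z^{s-1}\le2B/z$ for $0<z\le B^{m/2}$. So $\xi(z)\le2B(z\log z-z+1)$ on $[0,B^{m/2}]$, an interval that contains the values of $p_m/p_0$. Since $\log t\le t-1$,
\[
R_m(p_m)\le\int\xi(p_m/p_0)\,p_0\,\dd\theta\le2B\,D(p_m,p_0)\le10B^2m\bar\Delta_m^{1-\gamma}.
\]
Together with $\Delta_m\le B\bar\Delta_m^{1-\gamma}$, this proves the upper bound.
\end{proof}

If $M$ is bounded, as it is when $k$ is bounded above and away from zero, then $\bar\Delta_m$ and $v_m$ have the same order. In particular, for $0<\alpha<1$,
\[
\Delta_m=O(m^{-\alpha})\quad\text{if and only if}\quad v_m=O(m^{-\alpha}).
\]
If $M$ has all moments under $F$, then $\gamma$ can be taken arbitrarily small, and the equivalence holds with $m^{-\alpha+o(1)}$ in place of $m^{-\alpha}$. This covers normal location mixtures over a bounded $\Theta$ with $F$ sub-Gaussian, since one can then take $M(x)=Ce^{C|x|}$.

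\section{Exceptional iterations}

Suppose that $F\{\log(f^*/f_0)>t\}\le\tau(t)$ for all $t\ge0$. If $\tau$ is integrable, then $\Delta_0<\infty$, and Theorem~\ref{thm:main}(b) gives convergence of the whole sequence. The next theorem shows that no weaker tail bound is enough. It also shows that ``density zero'' in Theorem~\ref{thm:main}(a) cannot be replaced by any rate.

\begin{theorem}\label{thm:sharp}
Let $\tau:[0,\infty)\to(0,1]$ be non-increasing, with $\tau(t)\to0$ and $\int_0^\infty\tau(t)\,\dd t=\infty$, and let $\omega(m)=o(m)$. There are a countable set $\XX=\Theta$ and strictly positive $k$, $f$ and $p_0$ with the following properties.
\begin{enumerate}
\item[(a)] Equation \eqref{fred} has exactly one solution, and it is strictly positive.
\item[(b)] $F\{\log(f/f_0)>t\}\le\tau(t)$ for all $t\ge0$.
\item[(c)] $\|f_m-f\|_1\to2$ along an infinite set $J$ such that $|J\cap[0,m]|\ge\omega(m)$ for infinitely many $m$.
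\end{enumerate}
\end{theorem}

In this example $f_m\to f$ outside a set of density zero, by Theorem~\ref{thm:main}, while along $J$ the two densities become mutually singular.

The building block is a ladder of parameter values $0,\ldots,N$, with one common observation and one rare observation. Each step up the ladder doubles the probability of the rare observation and slightly lowers that of the common one. From a suitable start the algorithm climbs the whole ladder, increasing the likelihood as it goes, and ends with a very poor fit to the common observation. We find such a start by running the algorithm backwards.

Fix $0<\eps\le1/2$ and an integer $N\ge1$, and put $a=1/(1+\eps/4)$. Let $S$ be the simplex of probability vectors on $\{0,\ldots,N\}$. For $p\in S$ define
\[
\mu_b(p)=\sum_ib^ip(i),\qquad g_p(i)=(1-\eps)\frac{a^i}{\mu_a(p)}+\eps\frac{2^i}{\mu_2(p)},\qquad Tp=p\,g_p .
\]
The map $T:S\to S$ is continuous, and $0<g_p\le2^N$.

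\begin{lemma}\label{lem:ladder}
For each $\eta\in(0,1)$ there is an integer $C_0$ with the following property. For all integers $C,L\ge C_0$, some strictly positive $p\in S$ satisfies $p(0)>1-\eta$ and
\[
(T^mp)(N)>1-\eta\qquad\text{for }CL\le m\le(C+1)L .
\]
\end{lemma}

\begin{proof}
Let $\ell=(1-\eps)\log\mu_a+\eps\log\mu_2$. Jensen's inequality gives the standard ascent bound \citep{Cover}
\[
\ell(Tp)-\ell(p)\ge\sum_ip(i)\,g_p(i)\log g_p(i)=D(Tp,p),
\]
whose right side is positive unless $Tp=p$. Since $\log a\ge-\eps/4$, it also gives
\[
\ell(p)\ge\eps\big(\log2-\tfrac14\big)\sum_ii\,p(i)\ge\frac\eps4\{1-p(0)\}.
\]
Thus $Z=\{p\in S:\ell(p)\ge\eps\eta/4\}$ is compact, $T(Z)\subset Z$, and $p(0)>1-\eta$ for $p\notin Z$. The point mass at $0$ has $\ell=0$ and is not in $Z$.

Every strictly positive $r\in S$ has a strictly positive preimage under $T$. This is a two-row case of matrix scaling \citep{Sinkhorn}, and can be seen directly. By the intermediate value theorem, there is $t>0$ with $\sum_ir(i)\,t2^i/(a^i+t2^i)=\eps$. Set $p(i)=c\,r(i)/(a^i+t2^i)$, where $c$ normalizes $p$. Then $\mu_a(p)=c(1-\eps)$ and $\mu_2(p)=c\eps/t$. Hence $g_p(i)=(a^i+t2^i)/c$ and $Tp=r$.

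Next let $p$ be a fixed point, so that $g_p=1$ on its support. Since $g_p$ is strictly convex in $i$, the support has at most two points. If it is $\{i,j\}$ with $i\ne j$, then the equations $g_p(i)=g_p(j)=1$ form a non-singular linear system for $1/\mu_a(p)$ and $1/\mu_2(p)$, and $\mu_2(p)$ determines $p$. So there are finitely many fixed points. For a fixed point in $Z$, the largest element $l$ of the support is at least $1$. From $\mu_a(p)\ge a^l$ and $\mu_2(p)\le2^l$ we get
\[
1-g_p(l-1)=g_p(l)-g_p(l-1)\ge\frac\eps2-(a^{-1}-1)=\frac\eps4 .
\]
By continuity, the fixed points in $Z$ have disjoint open neighborhoods in $S$ with two properties. First, $T(U)\cap U'=\emptyset$ for distinct neighborhoods $U$ and $U'$. Second, each $U$ has an index $i_U$ such that $g_p(i_U)\le e^{-\eps/8}$ for all $p\in U$.

Let $Z'$ be the part of $Z$ outside these neighborhoods. It is compact and contains no fixed point, so $\ell\circ T-\ell$ is bounded away from zero on $Z'$. Since $\ell$ is bounded and does not decrease along orbits, there is an integer $K$ such that every orbit visits $Z'$ at most $K$ times.

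Now let $L\ge1$, and define $r_0\in S$ by $r_0(i)=4^{-NL}$ for $i<N$, with the remaining mass at $N$. Choose strictly positive $r_1,r_2,\ldots$ with $Tr_j=r_{j-1}$. Since $g_p\le2^N$,
\[
r_j(i)\ge2^{-N(2L+j)}\qquad\text{for all }i\text{ and }j.
\]
Suppose that $r_n\in Z$. Then $r_1,\ldots,r_n\in Z$, and $\{1,\ldots,n\}$ splits into at most $2K+1$ intervals $\{s+1,\ldots,t\}$, each of which is a singleton or has all its $r_j$ in one neighborhood $U$. In the latter case
\[
1\ge r_t(i_U)\ge e^{\eps(t-s)/8}\,r_s(i_U)\ge e^{\eps(t-s)/8}\,2^{-N(2L+s)} .
\]
In both cases $2L+t\le\lambda(2L+s)$, where $\lambda=1+8N/\eps$. It follows that $n<2L\lambda^{2K+1}$.

Choose $C_0\ge2\lambda^{2K+1}$ with $N2^{-NC_0}<\eta$. For $C,L\ge C_0$, the vector $p=r_{CL}$ lies outside $Z$, so $p(0)>1-\eta$. For $0\le j\le L$, the vector $T^{CL+j}p=T^jr_0$ puts mass at most $2^{-NL}$ on each $i<N$, and hence mass greater than $1-\eta$ on $N$.
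\end{proof}

We now place the ladder inside a uniquely solvable equation.

\begin{lemma}\label{lem:block}
There is an integer $C_0(\eps,N)$ with the following property. For all integers $C,L\ge C_0(\eps,N)$ there are, on $\XX=\Theta=\{0,\ldots,N+1\}$, a strictly positive invertible kernel $k$ and strictly positive densities $p^*$ and $p_0$ such that, with $f=f_{p^*}$,
\begin{enumerate}
\item[(i)] $k(0,0)$, $p^*(0)$, $p_0(0)$ and $f(0)$ all exceed $1-2\eps$;
\item[(ii)] $f(x)<f_0(x)$ for $x\ne1$, and $f(1)<2^{N+4}f_0(1)$;
\item[(iii)] $f_m(0)<e^{-\eps N/6}$ for $CL\le m\le(C+1)L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first allow zero entries. Put $\kappa=2^{-N}\eps/10$ and
\begin{gather*}
k(0,i)=(1-\kappa)a^i,\qquad k(1,i)=\kappa2^i\qquad(0\le i\le N),\\
k(i+1,i)=1-k(0,i)-k(1,i)\qquad(1\le i\le N),\qquad k(1,N+1)=1,
\end{gather*}
with all other entries zero. Since $a\le1-\eps/5$, we have $k(i+1,i)\ge\eps/10$ for $1\le i\le N$, so $k$ is a kernel. It is invertible: if $kv=0$, then rows $2,\ldots,N+1$ give $v(1)=\cdots=v(N)=0$, row $0$ gives $v(0)=0$, and row $1$ gives $v(N+1)=0$.

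Let $p^*$ put mass $(1-\eps)/(1-\kappa)$ on $0$ and the rest on $N+1$. Then $f=(1-\eps,\eps,0,\ldots,0)$. Apply Lemma~\ref{lem:ladder} with
\[
0<\eta<\min\{\eps/2,\;e^{-\eps N/6}-e^{-\eps N/5}\},
\]
and let $p_0$ be the resulting vector $p$, extended by $p_0(N+1)=0$. The iterates of \eqref{em} are then the vectors $T^mp$, extended in the same way, and $f_m(x)>0$ for every $m$ and $x$.

Property (i) is immediate. For (ii), note that $f_0(0)\ge(1-\kappa)(1-\eta)>1-\eps$, that $f_0(1)\ge\kappa$, and that $f(x)=0<f_0(x)$ for $x\ge2$. For $m$ as in (iii), we have $f_m(0)\le a^N+\eta<e^{-\eps N/6}$.

Properties (i)--(iii) are finitely many strict inequalities. Because all denominators $f_m(x)$ are positive, the quantities involved are continuous in $(k,p^*,p_0)$ at the point just constructed. Mixing $p^*$, $p_0$ and every $k(\cdot,\theta)$ with a sufficiently small proportion of the uniform distribution therefore preserves (i)--(iii) and invertibility, and makes all entries positive.
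\end{proof}

The final step uses the fact that \eqref{em} acts coordinatewise on product problems. We arrange for many ladders to reach their tops at the same time, so that their effects multiply.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $n\ge2$ let $\eps_n=\frac12\{\tau(2^{n+2})-\tau(2^{n+3})\}$, and let $I=\{n\ge2:\eps_n>0\}$. Then $\sum_n\eps_n\le1/2$. Since $2^n\ge\sum_{l=2}^n2^{l-1}$ and $\tau$ is non-increasing and not integrable,
\[
\sum_{n\ge2}2^n\eps_n\ge\sum_{l\ge2}2^{l-2}\,\tau(2^{l+2})=\infty .
\]
Split $I$ into consecutive finite groups $I_1,I_2,\ldots$ with $\sum_{n\in I_r}2^n\eps_n\ge r$, and put $C_r=\max_{n\in I_r}C_0(\eps_n,2^n)$. Successively choose integers $L_r\ge C_r$ so large that $\omega((C_r+1)L_r)\le L_r$ and the interval
\[
J_r=\{C_rL_r,\ldots,(C_r+1)L_r\}
\]
lies to the right of the preceding ones. For $n\in I_r$, take the problem of Lemma~\ref{lem:block} with $(\eps,N,C,L)=(\eps_n,2^n,C_r,L_r)$, and mark its data and iterates with a superscript $(n)$.

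Let $\XX=\Theta$ be the countable set of sequences $(x_n)_{n\in I}$ with $x_n\in\{0,\ldots,2^n+1\}$ and only finitely many non-zero terms. Equip it with counting measure and define
\[
k(x,\theta)=\prod_nk^{(n)}(x_n,\theta_n),\qquad p^*(\theta)=\prod_np^{*(n)}(\theta_n),\qquad p_0(\theta)=\prod_np_0^{(n)}(\theta_n).
\]
By Lemma~\ref{lem:block}(i) and the summability of $\eps_n$, these products are positive. By the Borel--Cantelli lemma, the corresponding product measures are concentrated on our countable set, so $k(\cdot,\theta)$, $p^*$ and $p_0$ are densities. Set $f=f_{p^*}$, so that $f(x)=\prod_nf^{(n)}(x_n)$.

We claim that
\begin{equation}\label{tensor}
p_m(\theta)=\prod_np_m^{(n)}(\theta_n)\qquad\text{and}\qquad f_m(x)=\prod_nf_m^{(n)}(x_n)
\end{equation}
for all $m$. Suppose that a density on $\XX\times\Theta$ has the form $\prod_n\pi^{(n)}(x_n,\theta_n)$, where each $\pi^{(n)}$ is a density. Its values are masses of atoms of the product of the $\pi^{(n)}$, and they sum to one. It therefore is that product measure, and its marginals are the products of the marginals. Given the first formula in \eqref{tensor}, this observation applied to $kp_m$ gives the second. Applied to $fkp_m/f_m$, it then gives the first formula for $m+1$. This proves the claim.

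For (a), let $q$ be any solution. The marginal of $f$ on a finite set of coordinates is the image of the corresponding marginal of $q$ under a tensor product of invertible matrices. So $q$ and $p^*$ have the same finite-dimensional marginals, and $q=p^*$.

For (b), Lemma~\ref{lem:block}(ii) gives
\[
\log\frac{f(x)}{f_0(x)}\le\sum_{n:\,x_n=1}(2^n+4)\log2\le\sum_{n:\,x_n=1}2^{n+1}.
\]
If the left side exceeds $t\ge0$, then $x_n=1$ for some $n$ with $2^{n+2}>t$. Let $n_t$ be the least $n\ge2$ with $2^{n+2}>t$. Since $f^{(n)}(1)<2\eps_n$,
\[
F\{\log(f/f_0)>t\}\le\sum_{n\ge n_t}2\eps_n=\tau(2^{n_t+2})\le\tau(t).
\]

For (c), let $A_r=\{x:x_n=0\text{ for all }n\in I_r\}$. Then $F(A_r)\ge1-2\sum_{n\in I_r}\eps_n\to1$. For $m\in J_r$, on the other hand, \eqref{tensor} and Lemma~\ref{lem:block}(iii) give
\[
\sum_{x\in A_r}f_m(x)=\prod_{n\in I_r}f_m^{(n)}(0)\le e^{-r/6}.
\]
Hence $\|f_m-f\|_1\to2$ along $J=\bigcup_rJ_r$. Finally, for $m=(C_r+1)L_r$ we have $|J\cap[0,m]|\ge L_r\ge\omega(m)$.
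\end{proof}

Enumerating the countable set and spreading each point uniformly over a unit interval gives an example with Lebesgue densities on $(0,\infty)$ and a bounded positive kernel. Properties (b) and (c) are unchanged, and the solution is then unique up to redistribution of mass within the intervals.

\section{Smooth mixing density estimation}

Given a sample from $f$, \cite{CMW} propose to run \eqref{em} with $f$ replaced by a kernel density estimate $\hat f$, and they leave the consistency of this procedure open. One obstacle to using the Kullback--Leibler theory is that $D(\hat f,f)$ can be infinite even when $\hat f$ is very close to $f$ in $L_1$. Lemma~\ref{lem:key} is not affected by this, and it settles the question for the averaged iterates. In this section we assume that $f_0>0$ a.e., so that the algorithm is defined for all data.

\begin{proposition}\label{prop:stat}
Let $f$ and $\hat f$ be any densities on $\XX$. Let $\hat p$ be the average of the iterates $0,\ldots,m-1$ of \eqref{em} run with data $\hat f$. Then, for every density $q$,
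\[
H(f,f_{\hat p})\le3H(f,\hat f)+3H(f,f_q)+\frac{R_m(q)}{2m}.
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:key}, applied with data $\hat f$, gives $\int\hat ff_q/f_{\hat p}\,\dd x\le e^{R_m(q)/m}$. Let $A=\int(\hat ff_qf)^{1/3}\,\dd x\in[0,1]$. By H\"older's inequality with exponents $3$ and $3/2$,
\[
A=\int(\hat ff_q/f_{\hat p})^{1/3}(ff_{\hat p})^{1/3}\,\dd x\le e^{R_m(q)/(3m)}\{1-H(f,f_{\hat p})\}^{2/3}.
\]
Therefore $H(f,f_{\hat p})\le1-A^{3/2}e^{-R_m(q)/(2m)}\le\frac32(1-A)+R_m(q)/(2m)$.

For $a,b,c\ge0$, Schur's inequality gives
\begin{align*}
a^3+b^3+c^3+3abc&\ge ab(a+b)+bc(b+c)+ca(c+a)\\
&\ge2\{(ab)^{3/2}+(bc)^{3/2}+(ca)^{3/2}\}.
\end{align*}
Apply this to the cube roots of $\hat f$, $f_q$ and $f$, and integrate. Since $\sqrt H$ is a metric, we obtain
\[
1-A\le\tfrac23\{H(f,\hat f)+H(f,f_q)+H(\hat f,f_q)\}\le2H(f,\hat f)+2H(f,f_q).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:stat}
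Suppose that $f$ is an $L_1$-limit of mixtures $f_q$, that $\|\hat f_n-f\|_1\to0$ almost surely, and that $m_n\to\infty$. Let $\hat p_n$ be the average of the first $m_n$ iterates with data $\hat f_n$. Then $\|f_{\hat p_n}-f\|_1\to0$ almost surely.

In particular, let $\XX=\Theta=\RR^d$ and $k(x,\theta)=\varphi(x-\theta)$, where the characteristic function of $\varphi$ has no zeros. If $f=f_P$ for any probability measure $P$, and $\hat f_n$ and $m_n$ are as above, then the distribution with density $\hat p_n$ converges weakly to $P$ almost surely.
\end{corollary}

\begin{proof}
The quantity $H(f,f_q)$ can be made arbitrarily small with $q/p_0$ bounded, so the first assertion follows from Proposition~\ref{prop:stat}. In the convolution case, smoothing $P$ by an approximate identity shows that $f_P$ is an $L_1$-limit of mixtures $f_q$. Hence the characteristic functions of $f_{\hat p_n}$ converge pointwise to that of $f_P$. Divide by the characteristic function of $\varphi$ and apply L\'evy's continuity theorem.
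\end{proof}

By \cite{Devroye}, a kernel density estimator from an i.i.d.\ sample on $\RR^d$ satisfies $\|\hat f_n-f\|_1\to0$ almost surely, for every $f$, if its bandwidths satisfy $h_n\to0$ and $nh_n^d\to\infty$. Corollary~\ref{cor:stat} thus needs no moment or smoothness condition on $P$, and no relation between $m_n$ and $n$.

\section{Conclusion}

The EM algorithm for \eqref{fred} finds the best fit whenever it is defined, provided that one averages the iterates or discards a set of them of density zero. An integrability condition is needed only to exclude the exceptional iterations, and a tail bound on $\log(f^*/f_0)$ excludes them for all kernels exactly when it is integrable.

Two questions remain open. The kernel in Theorem~\ref{thm:sharp} is built for the purpose, and we do not know whether exceptional iterations can occur for the normal location kernel. Also, Corollary~\ref{cor:stat} concerns averaged iterates, and we have not proved consistency of the last iterate under equally weak assumptions.

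\end{document}
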